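# Generic continuity of efficient solutions in unified vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the efficient solution mapping is continuous at a Baire generic continuous objective function. The feasible set $A$ is a fixed compact metric space, and the image space is a Banach space partially ordered by a closed, possibly nonconvex set $D\neq\{0\}$. If $D$ is a convex cone with nonempty relative interior and finite codimension $k\ge1$, generic continuity holds exactly when $\dim(A\times A)<k$. Otherwise the generic efficient set is not even closed. For all other convex cones it holds for every $A$. For general $D$, it holds for all connected $A$ exactly when either $D$ contains, arbitrarily near the origin, open pieces of closed hyperplanes missing the origin, or generically all feasible points are efficient. The second alternative is impossible in finite dimensions, and some nowhere dense sets satisfy the first. If the feasible set is also perturbed, within a complete metric space, generic continuity holds for every $D$.

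**Keywords** Vector optimization · Essential sets · Generic continuity · Preference sets · Covering dimension

**Mathematics Subject Classification** 90C29 · 90C31 · 54E52 · 54F45

## 1 Introduction

A solution is essential if every nearby problem has a solution near it. The notion goes back to Fort [7]. So does the usual way of showing that it is typical: a compact-valued upper semicontinuous mapping is generically lower semicontinuous [8]. Yu [17] proved generic stability of weakly efficient solutions, and Long et al. [12] treated semi-infinite problems. Efficient solutions are harder, because their solution mapping need not be upper semicontinuous. For the Pareto cone, its continuity and its essential sets were studied by Xiang and Zhou [15,16]. Other generic properties of vector problems appear in [13,18].

Kapoor and Lalitha [10] developed essential stability for preference sets that need not be convex, conic or solid. Their density result [10, Corollary 1], however, requires a ray in the interior of the preference set and upper semicontinuity at *every* problem. For a partial order in dimension at least two, the last requirement fails as soon as the decision space has two points (Remark 1). We therefore ask for which preference sets, and which feasible sets, the mapping is continuous at a *generic* problem. We know of no earlier treatment of this question for non-solid or nonconvex preference sets.

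We consider nontrivial closed partial orders on Banach spaces. In the problem space of [10], where the compact feasible set varies in a complete metric space, generic continuity always holds (Theorem 2). For a fixed compact feasible set $A$ and continuous objectives, generic lower semicontinuity always holds (Theorem 1), but upper semicontinuity can fail. Our two main results concern this setting.

The first settles every pair consisting of a feasible set and a convex cone (Theorem 5). For a cone with nonempty relative interior and finite codimension $k\ge1$, the criterion is $\dim(A\times A)<k$. It cannot be expressed through $\dim A$ alone. The second determines the preference sets that give generic continuity for all connected $A$ (Theorem 6). Apart from a degenerate case confined to infinite dimensions, they are the sets containing small *screens*, that is, open pieces of closed hyperplanes that miss the origin.

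Perturbing an objective by a bump along a preferred direction is a device we take from [10]. For the Pareto cone, Theorems 1–3 are close to [15–17], and we claim no novelty in that case. Theorem 5 uses the theory of stable intersections [4,5,11,14]. Lemma 7 is in the spirit of the theorem of Banakh, Jabłońska and Jabłoński [1] on sums of continua.

Section 2 collects the tools. Section 3 treats generic stability, and Sect. 4 gives sufficient conditions for generic continuity. Feasible sets are characterized in Sect. 5 and preference sets in Sect. 6. Section 7 concludes.

## 2 Preliminaries

Throughout, $Y$ is a real Banach space and $D\subseteq Y$ is a *preference set*, meaning that
$$D\text{ is closed},\qquad D+D\subseteq D,\qquad D\cap(-D)=\{0\},\qquad D\ne\{0\}.$$
We write $y\preceq y'$ if $y'-y\in D$. The open ball of radius $r$ about $0$ is $B_r$, and $D_r:=D\cap\operatorname{cl}B_r$. Interior relative to a subspace $L$ is denoted by $\operatorname{int}_L$.

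A *compactum* is a nonempty compact metric space, and a *continuum* is a connected compactum. Let $A$ be a compactum and give $C(A,Y)$ the supremum norm. For $f\in C(A,Y)$, consider
$$\text{(P)}\qquad D\text{-}\min f(x)\quad\text{subject to } x\in A.$$
Its set of efficient solutions is
$$E(f):=\{x\in A\mid x'\in A,\ f(x')\preceq f(x)\ \Rightarrow\ f(x')=f(x)\}.$$
Semicontinuity of $E$ is defined by open sets, as in [10]. A point $x\in E(f)$ is *essential* if, for each neighbourhood $U$ of $x$, the set $E(g)$ meets $U$ for all $g$ near $f$. The problem is *stable* if all its efficient solutions are essential, that is, if $E$ is lower semicontinuous at $f$. A property is *generic* if it holds on a residual set. Single-valued maps are continuous unless stated otherwise.

We use the following standard facts freely.

- Every point of a compact subset of $Y$ lies above a minimal point of that subset, by Zorn's lemma.
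- A small change of $f$ on a closed subset of $A$ extends to an equally small change on $A$, by Dugundji's theorem.
- The complement of the diagonal in $A\times A$ is a countable union of products $P\times Q$ of disjoint compacta.
- Every nonempty open subset of a nondegenerate continuum contains arbitrarily small nondegenerate continua.
- A closed set that disconnects an open convex planar set contains a nondegenerate continuum.

We write $\dim$ for covering dimension. The first lemma is classical [6,9].

**Lemma 1** *Let $K$ be a compactum and $k\ge1$ an integer.*

*(i) If $K$ is a countable union of closed sets of dimension $<k$, then $\dim K<k$.*

*(ii) If $\dim K<k$, the maps omitting a given point are dense in $C(K,\mathbb R^k)$.*

*(iii) If $\dim K\ge k$, then $K$ has an essential map onto any $k$-dimensional box. Each compact subset of the interior of the box is covered by all maps $K\to\mathbb R^k$ sufficiently near this map.*

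**Lemma 2** *Let $P,Q,A$ be compacta and $k\ge1$ an integer.*

*(i) If $\dim(P\times Q)\ge k$, there are maps $\varphi:P\to\mathbb R^k$ and $\psi:Q\to\mathbb R^k$ such that every pair of maps sufficiently near them has intersecting images.*

*(ii) If $\dim(A\times A)<k$, a generic map $A\to\mathbb R^k$ is injective.*

*(iii) If $\dim A<\infty$, every finite closed cover of $A$ has a member $N$ with $\dim(N\times N)=\dim(A\times A)$.*

*Proof* Part (i) is due to Dranishnikov and West [5]. Part (ii) is the embedding theorem of [4,14]. See [11] for both.

For (iii), let $n=\dim A$. By Bockstein's theory [3], $\dim(A\times A)$ equals $2n$ if the cohomological dimension $\dim_{\mathbb F}A$ equals $n$ for some field $\mathbb F$, and equals $2n-1$ otherwise. Both $\dim_{\mathbb F}$ and $\dim$ satisfy the closed sum theorem. In the first case choose $N$ with $\dim_{\mathbb F}N=n$, and in the second choose $N$ with $\dim N=n$. □

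We say that a compactum $K$ *avoids* a closed set $Z\subseteq Y$ if the maps $K\to Y\setminus Z$ are dense in $C(K,Y)$.

**Lemma 3** *Suppose that a compactum $K\subseteq A$ avoids $Z$, and let $x\in A$. Then a generic $f$ satisfies $f(x)-f(x')\notin Z$ for all $x'\in K\setminus\{x\}$.*

*Proof* Write $K\setminus\{x\}$ as a countable union of compact sets $K_j$. The condition $(f(x)-f(K_j))\cap Z=\emptyset$ is open. It is also dense. Indeed, approximate $f(x)-f|_K$ by a map $\varphi$ missing $Z$, replace $f$ by $f(x)-\varphi$ on $K_j$, keep its value at $x$, and extend. □

## 3 Generic stability and upper semicontinuity

We begin by showing that lower semicontinuity is never the obstacle.

**Theorem 1** *For every compactum $A$, problem (P) is stable for generic $f\in C(A,Y)$.*

*Proof* Call $x$ *strict* for $f$ if $f(x')\preceq f(x)$ forces $x'=x$. A strict point is essential. Indeed, if $f_n\to f$, choose $x_n\in E(f_n)$ with $f_n(x_n)\preceq f_n(x)$. Every cluster point $x'$ of $(x_n)$ satisfies $f(x')\preceq f(x)$, so $x_n\to x$.

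Suppose that $Y$ is infinite dimensional. For disjoint compacta $P,Q\subseteq A$, the compact set $f(P)-f(Q)$ is nowhere dense, so a small translation of $f|_P$ makes $f(P)$ and $f(Q)$ disjoint. Hence a generic $f$ is injective, and all its efficient solutions are strict.

If $0$ is isolated in $D$, then $D\setminus\{0\}$ is closed, and each efficient solution stays efficient under small perturbations.

In the remaining case there are $d_n\in D\setminus\{0\}$ with $d_n\to0$ and $d_n/\|d_n\|\to q$. Integer multiples of the $d_n$ show that $\mathbb R_+q\subseteq D$. Any $x\in E(f)$ is then strict for $f+\lambda\operatorname{dist}(\cdot,x)q$, for every $\lambda>0$. Thus, for open $U\subseteq A$, the set $\mathcal M_U:=\{f\mid E(f)\cap U\neq\emptyset\}$ lies in the closure of its interior. So $\mathcal M_U\setminus\operatorname{int}\mathcal M_U$ is nowhere dense. Letting $U$ range over a countable base completes the proof. □

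Let $\Lambda(f)$ be the set of limits of sequences $x_n\in E(f_n)$ with $f_n\to f$. The graph of $\Lambda$ is the closure of the graph of $E$. For continuous objectives, the next lemma gives the closedness proved in [10, Theorem 4] without any interior assumption.

**Lemma 4** *$E$ is upper semicontinuous at $f$ if and only if $\Lambda(f)=E(f)$. In that case $E(f)$ is closed.*

*Proof* Sufficiency follows from compactness of $A$. For necessity, it is enough to show that each $x\in\Lambda(f)$ is efficient for maps arbitrarily near $f$. Upper semicontinuity, applied to $A\setminus\{x\}$, then excludes $x\notin E(f)$.

Let $f_n\to f$ and $x_n\to x$ with $x_n\in E(f_n)$, and let $\varepsilon>0$. Choose a closed neighbourhood $N$ of $x$ and an index $n$ with $x_n\in N$, $\|f_n-f\|<\varepsilon$ and $\operatorname{diam}f_n(N)<\varepsilon$. The closed convex hull $K$ of $f_n(N)$ is compact. Take a minimal point $z\preceq f_n(x_n)$ of $f_n(A)\cup K$. If $z\in f_n(A)$, then $z=f_n(x_n)$, so $z\in K$ in every case.

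Let $\alpha:A\to[0,1]$ equal $1$ at $x$ and vanish outside $N$. The map $g=(1-\alpha)f_n+\alpha z$ has values in $f_n(A)\cup K$, and $g(x)=z$. Hence $x\in E(g)$, while $\|g-f\|<2\varepsilon$. □

For the rest of this section, we work in the problem space of [10]. Let $X$ be a complete metric space. Let $\mathcal{LU}(X,Y)$ consist of the possibly discontinuous maps that are both $D$-lower and $D$-upper semicontinuous. This means that, whenever $x_n\to x$, the distances from $f(x_n)-f(x)$ to $D$ and to $-D$ tend to zero. The space $S$ of pairs $s=(A,f)$, with $A\subseteq X$ a compactum and $f\in\mathcal{LU}(X,Y)$, is completely metrizable under Hausdorff and uniform convergence [10, Lemma 4]. If $f|_A$ is injective, then $E$ is lower semicontinuous at $s$ [10, Corollary 3].

**Theorem 2** *$E:S\rightrightarrows X$ is continuous at a generic $s\in S$. In particular, a generic problem in $S$ is stable.*

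*Proof* Let $(A_n,f_n)\to(A,f)$. Every sequence $x_n\in A_n$ has a subsequence converging to a point of $A$, and every point of $A$ is the limit of such a sequence. Suppose that $x_n\to x$ and $x_n'\to x'$. Put $w=f(x)-f(x')$ and $w_n=f_n(x_n)-f_n(x_n')$. Semicontinuity gives null sequences $(a_n)$ and $(b_n)$ with $w+a_n\preceq w_n\preceq w+b_n$. Hence, for large $n$,
$$w\in\operatorname{int}D\ \Rightarrow\ w_n\in\operatorname{int}D,\qquad w\notin D\ \Rightarrow\ w_n\notin D. \tag{1}$$

Let $G_j$ consist of those $(A,f)$ with $f(x)-f(x')\notin\partial D$ whenever $x,x'\in A$ and $\operatorname{dist}(x,x')\ge1/j$. By (1), $G_j$ is open. It is dense, since we can replace $A$ by a nearby finite set and add a small continuous map to $f$ that moves the finitely many differences off the nowhere dense set $\partial D$.

Let $s=(A,f)\in\bigcap_jG_j$. Since $0\in\partial D$, the map $f|_A$ is injective, so $E$ is lower semicontinuous at $s$. If $x\in A\setminus E(s)$, then $f(x)-f(x')\in\operatorname{int}D$ for some $x'\in A$. By (1), $x$ is not a limit of efficient solutions of problems converging to $s$. This proves upper semicontinuity. □

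*Remark 1* Suppose that $\dim Y\ge2$ and that $X$ contains points $x\ne x'$. Since $Y\setminus\{0\}$ is connected, $\partial D$ contains some $w\neq0$. If $A=\{x,x'\}$ and $f(x)-f(x')=w$, then $x$ is not efficient, but it becomes efficient under arbitrarily small perturbations. So the hypothesis of [10, Corollary 1] fails. Theorem 2 shows that its conclusion holds regardless.

## 4 Sufficient conditions for generic continuity

From now on, the feasible set is fixed and objectives are continuous. For disjoint compacta $P,Q\subseteq A$, put
$$\mathcal F(P,Q):=\{f\mid f(x')\preceq f(x)\text{ for some }x\in P\cap\Lambda(f),\ x'\in Q\}.$$
This set is closed. By Theorem 1 and Lemma 4, $E$ is generically continuous as soon as every $\mathcal F(P,Q)$ has empty interior.

**Lemma 5** *Let $f_0\in C(A,Y)$ and $\delta>0$. Then there are a map $f_1$ with $\|f_1-f_0\|<\delta$, finitely many points $y_i\in Y$, and disjoint closed sets $N_i\subseteq A$ with nonempty interiors and diameters $<\delta$, such that*

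*(i) $f_1=y_i$ on $N_i$, and $y_i-y_j\notin\partial D$ for $i\neq j$;*

*(ii) each $x\in A$ satisfies $\operatorname{dist}(x,N_i)<\delta$ and $\|f_1(x)-y_i\|<\delta$ for some $i$.*

*Proof* Choose finitely many distinct $x_i$ such that each $x$ satisfies $\operatorname{dist}(x,x_i)<\delta$ and $\|f_0(x)-f_0(x_i)\|<\delta/4$ for some $i$. Choose $y_i$ within $\delta/4$ of $f_0(x_i)$, with differences outside $\partial D$. Take small disjoint closed balls $N_i$ about the $x_i$, and extend the change with norm less than $\delta/4$. □

We first treat the condition on $D$ used in [10, Corollary 1].

**Theorem 3** *Suppose that $\mathbb R_{++}q\subseteq\operatorname{int}D$ for some $q$. Then, for every compactum $A$, $E$ is continuous at a generic $f$.*

*Proof* Fix $f_0,P,Q$, and scale $q$ to be as small as we wish. Apply Lemma 5 with $\delta<\|q\|$ such that $q+B_\delta\subseteq\operatorname{int}D$ and $3\delta<\operatorname{dist}(P,Q)$. Let $\alpha_i:A\to[0,1]$ vanish outside $N_i$ and attain the value $1$. Put $f=f_1-\sum_i\alpha_iq$ and $z_i=y_i-q\in f(A)$. Each $x\in A$ has an index $i$ with
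$$\operatorname{dist}(x,N_i)<\delta,\qquad f(x)\in z_i+(\operatorname{int}D\cup\{0\}).$$

Let $x\in P$ and $x'\in Q$ satisfy $f(x')\preceq f(x)$. Their indices $i,j$ are distinct. Either $f(x)\in z_i+\operatorname{int}D$, or $f(x)=z_i$ and then $z_i-z_j\in D\setminus\partial D$. In both cases $f(x)\in f(A)+\operatorname{int}D$, so $x\notin\Lambda(f)$. Thus $f\notin\mathcal F(P,Q)$. □

For connected feasible sets, much less than an interior point is needed.

**Definition 1** A *patch* is a nonempty relatively open subset of a closed affine hyperplane of $Y$. It is a *screen* if that hyperplane does not contain $0$. The set $D$ has *small screens* if $D_\varepsilon$ contains a screen for every $\varepsilon>0$.

**Theorem 4** *Suppose that $D$ has small screens. Then, for every continuum $A$, $E$ is continuous at a generic $f$.*

*Proof* We may assume that $A$ is nondegenerate. Fix $f_0,P,Q$ and $\varepsilon>0$. Choose $d\in D_\varepsilon$, a closed hyperplane $V$ through $0$ with $d\notin V$, and $\rho>0$ such that $d+(V\cap B_\rho)\subseteq D$. The set
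$$W:=\{td+v\mid |t|<1,\ v\in V\cap B_\rho\}$$
is a neighbourhood of $0$. Apply Lemma 5 with $\delta<\varepsilon$ such that $B_\delta\subseteq W$ and $3\delta<\operatorname{dist}(P,Q)$. Define
$$J:=\{j\mid\operatorname{dist}(N_j,Q)<\delta\},\qquad U:=\bigcup_{j\in J}(y_j-2d+\mathbb R_+d+D).$$
Then $U+\mathbb R_+d+D\subseteq U$.

Put $m_i=2$ if $i\in J$ or $y_i-4d\in U$, and $m_i=5$ otherwise. Choose nondegenerate continua $C_i\subseteq\operatorname{int}N_i$ and functions $\alpha_i:A\to[0,m_i]$ that vanish outside $N_i$ and satisfy $\alpha_i(C_i)=[0,m_i]$. The map $f=f_1-\sum_i\alpha_id$ is within $6\varepsilon$ of $f_0$. We show that $f\notin\mathcal F(P,Q)$.

Let $R$ consist of those $y\in Y$ such that $y'\in f'(A)+(D\setminus\{0\})$ for all $(y',f')$ near $(y,f)$. Then $R+D\subseteq R$, and $f(x)\in R$ implies $x\notin\Lambda(f)$. We claim that
$$y_i+td+v\in R\qquad\text{for } t>1-m_i,\ v\in V\cap B_\rho. \tag{2}$$
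Since $R+d\subseteq R$, we may assume that $1-m_i<t<1$. Let $y=y_i+td+v$. For $c\in C_i$ we have $y-f(c)=(t+\alpha_i(c))d+v$, and the coefficient of $d$ takes values on both sides of $1$. This remains true for $y'-f'(c)$ when $(y',f')$ is near $(y,f)$. As $C_i$ is connected, the coefficient equals $1$ at some $c$, where the $V$-component is still in $B_\rho$. This proves (2). In particular,
$$y_i+W\subseteq R\quad\text{for all }i,\qquad U+2d\subseteq R. \tag{3}$$

Next, $f(Q)\subseteq U$. This is clear at points of $Q\cap N_j$, since then $j\in J$. At any other point of $Q$, the value of $f$ has the form
$$y_j+td+v=y_j-2d+(1+t)d+(d+v)$$
with $j\in J$ and $td+v\in W$, so it lies in $U$.

It remains to show that $x\in P$ and $f(x)\in U$ imply $f(x)\in R$. If $x$ lies in no $N_i$, this follows from (3). Otherwise $x\in N_i$ with $i\notin J$, and $f(x)=y_i-ad$ with $0\le a\le m_i$. If $m_i=2$, then $y_i-4d\in U$, so $f(x)\in U+2d\subseteq R$. If $m_i=5$, then $y_i-4d\notin U$, which forces $a<4$, and (2) applies. □

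## 5 Characterization of feasible sets

The following lemma gives the main obstruction. Its proof places one sheet of the image under half of another sheet, so that the efficient solutions must jump.

**Lemma 6** *Suppose that $D$ lies in a closed subspace $L$ of finite codimension $k\ge1$, that $0\in\operatorname{cl}\operatorname{int}_LD$, and that $\dim A\ge k$. Then $E(f)$ is not closed for generic $f$.*

*Proof* Write $Y=\mathbb R^k\oplus L$, with projection $\pi$ onto $\mathbb R^k$ and first basis vector $e_1$. Comparable points have the same projection.

Let $A_0$ be the set of points all of whose closed neighbourhoods have dimension at least $k$. It is compact, and nonempty by Lemma 1(i). Its complement is a countable union of compacta of dimension $<k$. Fix a countable dense set $T\subseteq\mathbb R^k$. By Lemma 1(ii), the set
$$\mathcal G:=\{f\mid\pi f(A\setminus A_0)\cap T=\emptyset\}$$
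is residual. It suffices to find, arbitrarily near any $f_0$, a map $f_1$ such that $E(f)$ is not closed for any $f\in\mathcal G$ near $f_1$.

Choose $x_0\in A_0$ with $f_0(x_0)$ minimal in $f_0(A_0)$. Adding a constant to all maps and translating $T$, we may assume that $f_0(x_0)=0$. Take a small $q\in\operatorname{int}_LD$. Then $-q$ lies outside the closed set $f_0(A_0)+D$. After a small change that preserves this property, $f_0$ vanishes on a closed neighbourhood $N$ of $x_0$. Choose a small $r>0$ such that $\Delta=[-r,r]^k$ satisfies
$$(\Delta-q)\cap(f_0(A_0)+D)=\emptyset. \tag{4}$$
Put
$$M_0=[0,re_1],\qquad M_1=\Delta-q,\qquad M_2=\{t\in\Delta\mid t_1\ge0\}-2q,$$
and let $M$ be their union with the segment $[re_1,re_1-2q]$. This is a small contractible compact polyhedron, hence an absolute retract.

By Lemma 1(i), $\operatorname{int}N\setminus\{x_0\}$ contains a compactum $P$ of dimension at least $k$. Let $Q\subseteq\operatorname{int}N$ be a closed neighbourhood of $x_0$ disjoint from $P$, so that $\dim Q\ge k$. Let $f_1=f_0$ outside $N$. On $N$, let $f_1$ be a map into $M$ that vanishes on $\partial N$, maps $P$ essentially onto $M_1$, and maps $Q$ essentially onto $M_2$.

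Set $N_j=N\cap f_1^{-1}(M_j)$, $\Delta'=\frac23\Delta$ and $\sigma=[-\frac r2e_1,\frac r2e_1]$. Every $f$ sufficiently near $f_1$ has the following properties.

(a) $\Delta'\subseteq\pi f(P)$, $\ \frac r2e_1\in\pi f(Q)$, and $-\frac r2e_1\notin\pi f(N_2)$.

(b) $f(P)\cap(f(A_0\setminus N)+D)=\emptyset$, by (4).

(c) If $x\in N$ and $\pi f(x)\in\sigma$, then $x\in N_0\cup N_1\cup N_2$.

(d) If $x\in N_i$, $x'\in N_j$, $i<j$ and $\pi f(x)=\pi f(x')$, then $x\notin E(f)$. Indeed, $f(x)-f(x')$ lies in $L$ and is close to $(j-i)q\in\operatorname{int}_LD$.

Suppose that such an $f$ belongs to $\mathcal G$ and that $E(f)$ is closed. For $t\in T\cap\Delta'$, choose $p\in P$ with $\pi f(p)=t$, and then $x\in E(f)$ with $f(x)\preceq f(p)$. As $\pi f(x)=t$, we have $x\in A_0$, and (b) gives $x\in N$. The compact set $\pi f(E(f)\cap N)$ therefore contains $\Delta'$.

By (c) and (d), the closed sets $\sigma_j:=\sigma\cap\pi f(E(f)\cap N_j)$, for $j=0,1,2$, partition $\sigma$. By (a) and (d), $\sigma_2$ contains $\frac r2e_1$ but not $-\frac r2e_1$. This contradicts the connectedness of $\sigma$. □

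Let $L$ now be the closed linear span of $D$. Define $k(D)$ to be the codimension of $L$ if $\operatorname{int}_LD\ne\emptyset$, and $\infty$ otherwise.

**Theorem 5** *Suppose that $D$ is a convex cone, or that $\mathbb R_{++}q\subseteq\operatorname{int}_LD$ for some $q$. Let $k=k(D)$ and let $A$ be a compactum. Then the following hold for generic $f\in C(A,Y)$.*

*(i) If $k=0$, then $E$ is continuous at $f$.*

*(ii) If $k=\infty$ or $\dim(A\times A)<k$, then $E(f)=A$ and $E$ is continuous at $f$.*

*(iii) If $1\le k<\infty$ and $\dim(A\times A)\ge k$, then $E(f)$ is not closed and $E$ is not upper semicontinuous at $f$.*

*Proof* If $k<\infty$, either hypothesis gives an open ray $\mathbb R_{++}q\subseteq\operatorname{int}_LD$, and we write $Y=\mathbb R^k\oplus L$ with projection $\pi$ as before. Part (i) is Theorem 3.

(ii) By Theorem 1, it suffices to prove that $E(f)=A$ generically. If $k<\infty$, then $\pi f$ is generically injective by Lemma 2(ii), and this gives $E(f)=A$.

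Let $k=\infty$. We claim that $D+K$ has empty interior for every compact subset $K$ of a finite-dimensional subspace $F$. This is clear if $L$ has infinite codimension. Otherwise $D$ is a convex cone with $\operatorname{int}_LD=\emptyset$.

Suppose that $D+K$ has an interior point, and put $L_0=D-D$. Then $Y=L_0\oplus F_1$ algebraically, where $F_1$ is a complement of $F\cap L_0$ in $F$. Choose polytopes $K_0\subseteq F\cap L_0$ and $K_1\subseteq F_1$ with $K\subseteq K_0+K_1$. Write the vertices of $K_0$ as $a_i-b_i$ with $a_i,b_i\in D$. Then $K_0+\sum_ib_i\subseteq D$, so $D+K_1$ has an interior point. The projection $p$ onto $F_1$ along $L_0$ is bounded on $D+K_1$, and is therefore continuous. Hence $L_0=L$, and $D=(I-p)(D+K_1)$ has nonempty interior in $L$. This contradiction proves the claim.

Now let $P,Q\subseteq A$ be disjoint compacta. Approximate a given map by a map $f$ with values in a finite-dimensional subspace. Translate $f|_P$ by a small vector outside $D+f(Q)-f(P)$. This shows that the open condition $(f(P)-f(Q))\cap D=\emptyset$ is dense. Countably many such conditions imply $E(f)=A$.

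(iii) By Lemma 4, it suffices to prove that $E(f)$ is generically not closed. If $\dim A\ge k$, this is Lemma 6. So let $\dim A<k$. Then $A$ avoids $L$ by Lemma 1(ii). Applying Lemma 3 to a countable dense subset of $A$ shows that $E(f)$ is generically dense in $A$. It remains to show that $E(f)\ne A$ on a dense open set.

Fix $f_0$ and $\varepsilon>0$. By Lemma 2(iii), there is a closed set $N\subseteq A$ with $\operatorname{diam}f_0(N)<\varepsilon$ and $\dim(N\times N)\ge k$. The diagonal of $N\times N$ has dimension $<k$. By Lemma 1(i), $N$ therefore contains disjoint compacta $P,Q$ with $\dim(P\times Q)\ge k$.

Take $\varphi,\psi$ as in Lemma 2(i), and scale $\varphi,\psi,q$ to have norms less than $\varepsilon$. For some $y_0\in f_0(N)$, put $f_1=y_0+\varphi+q$ on $P$ and $f_1=y_0+\psi$ on $Q$. Extend $f_1$ to $A$ within $3\varepsilon$ of $f_0$. Every $f$ near $f_1$ admits $x\in P$ and $x'\in Q$ with $\pi f(x)=\pi f(x')$. Then $f(x)-f(x')$ lies in $L$ and is close to $q$, so $x\notin E(f)$. □

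*Example 1* Let $Y=\mathbb R^5$ and $D=\mathbb R_+\times\{0\}^4$, so that $k=4$. For $A=[0,1]^2$, the mapping $E$ is generically discontinuous. Boltyanskii [2] constructed a two-dimensional compactum whose square is three-dimensional. For that feasible set, $E$ is generically continuous.

*Remark 2* The positive cones of $\ell^p$ and $L^p[0,1]$, for $1\le p<\infty$, have $k=\infty$. For these cones, generic continuity holds for a degenerate reason: every feasible point of a generic problem is efficient.

## 6 Characterization of preference sets

We now return to arbitrary preference sets and prove a converse of Theorem 4.

**Definition 2** The set $D$ is *vacuous* if, for every compactum $A$, a generic $f$ satisfies $E(f)=A$.

This is impossible when $Y$ is finite dimensional. Indeed, take $d\in D\setminus\{0\}$ and $A=\operatorname{cl}B_{2\|d\|}$. By Brouwer's theorem, every map near the inclusion takes both the values $0$ and $d$.

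The next lemma produces flat pieces from purely topological hypotheses.

**Lemma 7** *Suppose that $Z\subseteq Y$ is closed, $Z+Z$ is nowhere dense, and $[0,1]$ does not avoid $Z$. Then $Z$ contains a patch.*

*Proof* The set $Z$ is nowhere dense. Suppose that $G\setminus Z$ were connected for every open ball $G$. We could then subdivide any path finely, move the subdivision points off $Z$, and rejoin them outside $Z$ within small balls. Since $[0,1]$ does not avoid $Z$, some open ball $G$ must satisfy $G\setminus Z=G_1\cup G_2$, with $G_1,G_2$ disjoint, nonempty and open. Put
$$V:=\{v\in Y\mid\mathbb Rv\cap(G_1-G_2)=\emptyset\}.$$
This set is closed and invariant under scalar multiplication.

It is also additive. Suppose that $v,w\in V$ and $t(v+w)=y_1-y_2$ with $y_i\in G_i$. Join $y_2$ to $y_1$ inside $G$ by a staircase with steps parallel to $v$ and $w$. After a small translation, all vertices lie outside $Z$. Some step then joins $G_1$ and $G_2$, which is impossible.

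We next show that $V$ is a hyperplane. Fix $y_i\in G_i$ and put $e=y_1-y_2\notin V$. Let $w\notin\mathbb Re$ and $\Pi=\operatorname{span}\{e,w\}$. Since $Z$ disconnects $G\cap(y_2+\Pi)$, there are nondegenerate continua $C_n\subseteq Z\cap(y_2+\Pi)$ with diameters tending to $0$. Choose distinct $c_n,c_n'\in C_n$ and put $v_n=c_n-c_n'$. We may assume that $v_n/\|v_n\|\to v\in\Pi$.

Suppose that $v\notin V$. After exchanging $c_n$ and $c_n'$ if necessary, there are $y\in G_2$ and $t>0$ with $y+tv\in G_1$. Put $m_n=\lceil t/\|v_n\|\rceil$ and
$$\Gamma_n:=\bigcup_{0\le j<m_n}(y+jv_n+c_n-C_n).$$
This set is connected, contains $y$ and $y+m_nv_n$, and converges to the segment $[y,y+tv]$. Fix $n$ so large that $\Gamma_n\subseteq G$ and $y+m_nv_n\in G_1$. The set $\Gamma_n$ can meet $Z$ only if $y+jv_n+c_n\in Z+Z$ for some $j$, and a small change of $y$ prevents this. We obtain a connected subset of $G\setminus Z$ meeting both $G_1$ and $G_2$, a contradiction. Hence $v\in V$, and so $w\in V+\mathbb Re$. Thus $V$ is a hyperplane.

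Finally, since $G$ is connected, there is $z\in G\cap\operatorname{cl}G_1\cap\operatorname{cl}G_2$. If $z+v\in G_1$ for some $v\in V$, then $y+v\in G_1$ for some $y\in G_2$ near $z$, which is impossible. The same argument applies to $G_2$. Therefore $(z+V)\cap G\subseteq Z$. □

**Theorem 6** *The following are equivalent for a preference set $D$.*

*(i) For every continuum $A$, $E$ is continuous at a generic $f\in C(A,Y)$.*

*(ii) For every continuum $A$, $E(f)$ is closed for generic $f\in C(A,Y)$.*

*(iii) $D$ has small screens or is vacuous.*

*If $Y$ is finite dimensional, these hold if and only if $D$ has small screens.*

*Proof* Theorems 1 and 4 give (iii)⇒(i), and Lemma 4 gives (i)⇒(ii). Assume (ii). Let $H$ be the Hilbert cube, and fix $d\in D\setminus\{0\}$.

*Step 1. If $H$ avoids $D$, then $D$ is vacuous.* By Lemma 3, $E(f)$ is dense in $H$ for generic $f\in C(H,Y)$. So $E(f)=H$ generically, by (ii). Every compactum $A$ embeds in $H$, and restriction shows that the maps with $E(f)=A$ are dense in $C(A,Y)$. They form a $G_\delta$ set, being defined by the open conditions
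$$(f(A)-f(A))\cap(D\setminus B_{1/n})=\emptyset,\qquad n\in\mathbb N.$$

From now on, assume that $H$ does not avoid $D$. We shall use two observations. First, if a compactum $K$ does not avoid $D$, there are $\varphi\in C(K,Y)$ and $r>0$ such that
$$B_r+D\subseteq\varphi'(K)+D\qquad\text{whenever }\|\varphi'-\varphi\|<r. \tag{5}$$
To see this, choose $\varphi$ and $r$ so that all maps within $2r$ of $-\varphi$ meet $D$, and apply this to $y-\varphi'$ for $y\in B_r$.

Second, let $\Sigma$ be a nonempty proper closed subset of an interval $J\subseteq A$. If $\Sigma$ misses $E(f)$ and all rational points of $J\setminus\Sigma$ are efficient, then $E(f)$ is not closed. This follows by taking a boundary point of $\Sigma$ in $J$.

*Step 2. The interval $[0,1]$ does not avoid $D$.* Suppose that it does. Then $\dim Y\ge2$. Take $\varphi$ as in (5) for $K=H$, and let $z$ be a minimal point of $\varphi(H)$. For large $n$, the points $nd$ and $z-nd$ lie outside a closed ball containing $\varphi(H)$, so they can be joined by a path outside that ball.

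Let $A$ be $H$ with the interval $[0,2]$ attached at $0$. Extend $\varphi$ to a map $f_0$ on $A$ that follows this path on $J=[1,2]$, with $f_0(1)=nd$ and $f_0(2)=z-nd$. For $f$ near $f_0$, put
$$\Sigma:=\{x\in J\mid f(x)\in f(H)+D\}.$$
This closed set contains $1$ by (5). It does not contain $2$, because $z-nd\notin\varphi(H)+D$. It misses $E(f)$, because $f(J)\cap f(H)=\emptyset$. By Lemma 3 with $K=[0,2]$, all rational points of $J\setminus\Sigma$ are efficient for generic such $f$. This contradicts (ii).

*Step 3. For every $\eta>0$, we have $D_\eta\ne\{0\}$, and $[0,1]$ does not avoid $D_\eta$.* Suppose that this fails for some $\eta$, and let $A=[0,1]$. By Step 2, we can take $\varphi$ as in (5) for $K=[0,\frac12]$. Extend it to a map $f_0$ with $f_0(1)=nd$, where $\operatorname{dist}(nd,\varphi(K))>\eta$. For $f$ near $f_0$, put
$$\Sigma:=\{x\in A\mid f(x)\in f(A)+(D\setminus B_\eta)\}.$$
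This closed set contains $1$ and misses the nonempty set $E(f)$. For generic such $f$, all rational points outside $\Sigma$ are efficient. This is immediate if $D_\eta=\{0\}$, and follows from Lemma 3 otherwise. Again (ii) is contradicted.

*Step 4. The set $D$ has small screens.* Every $D_\varepsilon$ contains a patch. This is clear if $D_\varepsilon$ has an interior point. Otherwise, Step 3 allows us to apply Lemma 7 to $Z=D_{\varepsilon/2}$.

Suppose that some $D_{2\eta}$ contains no screen. A patch in $D_\eta$ is then open in a hyperplane $V$ through $0$. Translating it by a point of $D_\eta\setminus V$ would give a screen in $D_{2\eta}$, so $D_\eta\subseteq V$. All patches in $D_\eta$ are therefore open in $V$. Consequently $D\cap V$ is a preference set with $0\in\operatorname{cl}\operatorname{int}_V(D\cap V)$.

For $\|f\|<\eta/2$, the sets $D$ and $D\cap V$ define the same efficient solutions. Lemma 6, with $L=V$ and $A=[0,1]$, now contradicts (ii). □

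*Remark 3* By [10, Theorem 5 and Remark 3], $E(f)$ is an essential set of itself exactly when it is closed. So Theorems 5 and 6 also determine, in their respective settings, when the whole efficient set is generically an essential set.

A convex cone has small screens only if it is solid. The next example shows that nonconvex preference sets behave differently.

*Example 2* Let $Y=\mathbb R^2$ with the maximum norm, and put
$$\psi(t):=|t|+\sum_{n\ge1}\operatorname{dist}(n!\,t,\mathbb Z),\qquad D:=\{(s,t)\mid s\ge\psi(t)\}.$$
The function $\psi:\mathbb R\to[0,\infty]$ is even, subadditive and lower semicontinuous, with $\psi(0)=0$ and $\psi(t)\ge|t|$. Hence $D$ is a preference set. On any nondegenerate interval, the mean of the $n$th summand tends to $1/4$. So $\psi$ is unbounded on every such interval, and $D$ is nowhere dense.

On the other hand, $\psi(1/j!)\le3/j$, so $D$ contains the screens $(3/j,4/j)\times\{1/j!\}$. Thus $E$ is generically continuous for every continuum. By contrast, for a ray in $\mathbb R^2$, Theorem 5 gives generic discontinuity for every nondegenerate continuum.

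The same preference set shows that connectedness cannot be dropped from Theorem 4.

*Example 3* Let $D$ be as in Example 2, and let $A$ consist of $[-1,1]$ and an isolated point $a$. Put $f_0(a)=0$ and $f_0(x)=(1,x)$ on the interval. For $\|f-f_0\|<1/10$, write $f(x)-f(a)=(s(x),t(x))$ on $[-1,1]$. Then $|s-1|<1/5$, and $t$ takes all values near $0$.

Choose $x_n$ with $t(x_n)\to0$ and $\psi(t(x_n))>2$, so that $f(a)\not\preceq f(x_n)$. Take $x_n'\in E(f)$ with $f(x_n')\preceq f(x_n)$. These points lie in $[-1,1]$. Along a subsequence, $x_n\to x$ and $x_n'\to x'$. Since $t(x)=0$, we get
$$\psi(t(x'))\le s(x)-s(x')<2/5<s(x').$$
Hence $f(x')-f(a)\in D\setminus\{0\}$, so $x'\notin E(f)$. Thus $E(f)$ is not closed for any $f$ near $f_0$.

## 7 Conclusion

For nontrivial closed partial orders on Banach spaces, generic stability needs neither interior points nor upper semicontinuity. Generic continuity over a fixed compact feasible set is more delicate. For convex cones it is decided by $k(D)$ and $\dim(A\times A)$. For general preference sets, its validity on all continua is decided by small screens, apart from the vacuous case.

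We have not classified individual pairs $(A,D)$ for general nonconvex $D$, nor described the nonconvex vacuous sets geometrically in infinite dimensions. Example 3 also shows that generic continuity on all compacta requires more than small screens. The exact condition remains open.
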